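\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\hsn}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\h}{\mathscr H}
\newcommand{\T}{\mathcal T}
\newcommand{\PP}{\mathcal P}
\newcommand{\id}{\mathfrak I}
\newcommand{\Lp}{L^2(R)}
\newcommand{\Nol}{\mathcal N_1(\lambda)}
\newcommand{\Ntl}{\mathcal N_2(\lambda)}
\newcommand{\Ntlsq}{\mathcal N_2^2(\lambda)}
\newcommand{\stat}{\hat\eta_\lambda}
\newcommand{\qq}{\hat q^{B,\lambda}_{1-a}}
\newcommand{\Nb}{\bar N}
\newcommand{\Cb}{\bar C}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\epsilon}{\varepsilon}

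\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Spectral Regularized Kernel Two-Sample Tests\\ without Operator Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hagrass, Sriperumbudur and Li showed that a kernel two-sample test becomes minimax optimal when
the difference of the mean elements is weighted by a regularized inverse of the sample covariance
operator. Their proof and its successors compare the sample and population covariances in
operator norm, which calls for a Bernstein inequality for random operators. We give a short,
self-contained proof that makes no such comparison. First, we show that the power depends on the
sample covariance only through one quadratic form and one Hilbert--Schmidt norm. Second, we bound
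the former by a scalar calculation and the latter by a leave-one-out inequality that closes on
itself. Third, we reach the smaller regularization parameters allowed for uniformly bounded
eigenfunctions by one more second moment calculation. The separation theorem is recovered in
full, for both the Oracle and the permutation test, under weaker hypotheses.
\end{abstract}

\section{Introduction}
Suppose that $(X_i)_{i=1}^N$ and $(Y_j)_{j=1}^M$ are independent i.i.d.\ samples from
distributions $P$ and $Q$ on a space $\X$, and that we must decide between $H_0:P=Q$ and
$H_1:P\ne Q$. The maximum mean discrepancy (MMD) test of \citet{Gretton} does so by estimating the
distance between the mean elements $\mu_P$ and $\mu_Q$ in a reproducing kernel Hilbert space
(RKHS). \citet{HSL}, referred to below as HSL, showed that this test is suboptimal for alternatives
separated in Hellinger distance. Building on \citet{Harchaoui} and \citet{BLY}, they proposed to
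estimate instead $\norm{g_\lambda^{1/2}(\Sigma)(\mu_P-\mu_Q)}^2$, where $\Sigma$ is the covariance
operator of $\frac{P+Q}{2}$ and $g_\lambda(x)$ is comparable to $(x+\lambda)^{-1}$.

The main result of HSL is the separation boundary of this spectral regularized test. It is their
Theorem 4.3 for an Oracle threshold and their Theorem 4.7 for a permutation threshold. It says
that alternatives of smoothness $\theta$ at squared distance $\Delta$ are detected when
\[
\lambda\asymp\Delta^{1/(2\theta)}\qquad\text{and}\qquad \Delta\gtrsim\frac{\Ntl}{N+M},
\]
where $\Ntl$ measures the effective dimension of the RKHS, as long as $\lambda$ is not too small.
Much smaller values of $\lambda$ are allowed if the eigenfunctions of the kernel are uniformly
bounded. The minimax rates and the adaptive tests of HSL are consequences of this result.

The original proof uses sixteen auxiliary lemmas and three outside inequalities. These are a
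Bernstein inequality for operator-valued $U$-statistics \citep{SS}, an exponential inequality for
permuted $U$-statistics \citep{KBW}, and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality. The
first is the central one. It shows that the sample covariance $\hat\Sigma$ satisfies
\begin{equation}\label{eq:twosided}
\tfrac12(\Sigma+\lambda I)\preceq\hat\Sigma+\lambda I\preceq\tfrac32(\Sigma+\lambda I)
\end{equation}
with high probability. The simplest later treatment that we know of is by \citet{HS}. They shorten
the variance calculation by using that the covariances of $P$ and $Q$ are dominated by a multiple
of $\Sigma$, and they observe that no qualification assumption on $g_\lambda$ is needed. Both
observations also appear in our proof. Their power criterion still rests on the two-sided
comparison \eqref{eq:twosided}, and they pass to the Monte Carlo threshold by the DKW inequality.
\citet{LY} analyze a related test with a general reference measure, again through a Bernstein
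inequality for the sample covariance.

\subsection*{Contributions}
We prove Theorems 4.3 and 4.7 of HSL, with and without bounded eigenfunctions, as
Theorem~\ref{thm:main}. The proof uses none of the three inequalities above and never establishes
\eqref{eq:twosided}. It rests on three short lemmas, all proved here.

\smallskip\noindent
\emph{(i)} The test statistic is an average of inner products of two independent sample means.
This one representation bounds both its variance and its Monte Carlo permutation threshold in
terms of $V=\hsn{\Sigma^{1/2}g_\lambda(\hat\Sigma)\Sigma^{1/2}}$ (Lemma~\ref{lem:fixed}). No
operator norm appears, so it is enough to bound $V$ in expectation.

\smallskip\noindent
\emph{(ii)} To bound a Hilbert--Schmidt norm in mean square, one may treat one fixed vector at a
time. For a fixed vector, exchangeability bounds the second moment of the regularized inverse by
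its first moment, and hence by a constant (Lemma~\ref{lem:loo}). This is the key step. For a
general bounded kernel no further lemma is needed.

\smallskip\noindent
\emph{(iii)} For bounded eigenfunctions we need in addition a crude lower bound on
$\hat\Sigma+\lambda I$, which may lose a logarithmic factor. It follows from the second moment of
a product of independent contractions (Lemma~\ref{lem:floor}).

\smallskip\noindent
\emph{(iv)} The theorem obtained is somewhat stronger than the original. One of the three
conditions on $\Delta$ disappears, the power bound holds for any number of permutations, and for
general kernels $\lambda$ may be of order $1/(N+M)$ instead of $\log(N+M)/(N+M)$. We include the
levels of the tests and the classical lower bound argument, so that minimax optimality can be
checked from this paper alone.

\smallskip
Several devices are borrowed. The averaging in (i) is that of \citet{Hoeffding}, applied to the
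cross statistic of \citet{SKR}, and the use of random signs for a permuted $U$-statistic follows
\citet{KBW}. Power guarantees with fewer permutations than the DKW inequality requires were given
by \citet{KS} and \citet{DDM}. The closest precedent for (ii) is \citet{MR}, who removed matrix
concentration from the analysis of ridge regression. The exchangeability calculation in our
Lemma~\ref{lem:loo} is the one in their Lemma 3. They finish by operator concavity, at the price
of a factor $\lambda^{-1}$ that we cannot afford, and we finish with a self-bounding inequality.
The contraction in (iii) is that of the randomized Kaczmarz method \citep{SV}, and its use as a
proof device is in the spirit of the golfing scheme of \citet{Gross}.

\section{Definitions \& Notation}
We write $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of the RKHS $\h$,
and $(f\otimes g)v=\inner{g}{v}f$. For operators, $\norm{\cdot}$ is the operator norm,
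$\hsn{\cdot}$ is the Hilbert--Schmidt norm and $\preceq$ is the positive semidefinite order. On
positive operators, inversion reverses this order and $\hsn{\cdot}$ is monotone. The symbols
$\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. In a sufficient condition, $\gtrsim$
refers to a large enough constant. We put $\Nb=N+M$ and assume the following, as HSL do.

\medskip\noindent
$(A_0)$ The space $\X$ is second countable and carries its Borel $\sigma$-algebra. The kernel $K$
of $\h$ is continuous and $K(x,x)\le\kappa$ for all $x$.

\medskip
Let $R=\frac{P+Q}{2}$ and $u=\frac{dP}{dR}-1$, so that $|u|\le1$. Let $\id:\h\to\Lp$ be the map
$f\mapsto f-\E_Rf$. The covariance operator is $\Sigma=\id^*\id$ and the integral operator is
$\T=\id\id^*$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\T$, with
orthonormal eigenfunctions $\tilde\phi_i$, and let $\phi_i=\id^*\tilde\phi_i/\lambda_i$. The
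vectors $\sqrt{\lambda_i}\phi_i$ are eigenvectors of $\Sigma$ and form an orthonormal basis of
$(\ker\Sigma)^\perp$. With $\mu_P=\int K(\cdot,x)\,dP(x)$, we have
$\mu:=\mu_P-\mu_Q=2\id^*u$. For $\lambda>0$, define
\[
\Sigma_\lambda=\Sigma+\lambda I,\qquad A=\Sigma\Sigma_\lambda^{-1},\qquad
\Nol=\Tr A,\qquad \Ntl=\hsn{A}.
\]
Since $0\preceq A\preceq I$, we have $\Ntlsq\le\Nol$. For $\theta,L,\Delta>0$, the class of
alternatives is
\[
\PP=\left\{(P,Q):\ u=\T^\theta f\text{ for some }\norm{f}_{\Lp}\le L,\quad
\norm{u}^2_{\Lp}\ge\Delta\right\}.
\]
Here $L$ stands for the supremum of $\norm{\T^{-\theta}u}_{\Lp}$, which HSL assume to be finite.
The class is empty unless $\Delta\le1$.

\section{Spectral regularized MMD test}
\subsection{Test statistic}
We recall the construction of HSL. Set aside the last $s$ points of each sample, and let $n=N-s$
and $m=M-s$. Choosing one point from each of the $s$ reserved pairs by a fair coin gives
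$Z_1,\dots,Z_s$, which are i.i.d.\ from $R$ and independent of the remaining data. Define
\[
\hat\Sigma=\frac{1}{2s(s-1)}\sum_{i\ne j}
\big(K(\cdot,Z_i)-K(\cdot,Z_j)\big)\otimes\big(K(\cdot,Z_i)-K(\cdot,Z_j)\big).
\]
With $G=g_\lambda(\hat\Sigma)$ and $\Phi(x)=G^{1/2}K(\cdot,x)$, the statistic is
\begin{equation}\label{eq:stat}
\stat=\frac{1}{n(n-1)m(m-1)}\sum_{1\le i\ne j\le n}\ \sum_{1\le i'\ne j'\le m}
\inner{\Phi(X_i)-\Phi(Y_{i'})}{\Phi(X_j)-\Phi(Y_{j'})}.
\end{equation}
We make two further assumptions.

\medskip\noindent
$(G)$ There are constants $C_4,\Cb>0$ such that $C_4\le(x+\lambda)g_\lambda(x)\le\Cb$ on the
spectrum of $\hat\Sigma$.

\smallskip\noindent
$(B)$ $M\le N$, $\ s,m\ge2$, and $s=d_1N=d_2M$ for constants $d_1,d_2\in(0,1)$.

\medskip\noindent
Assumption $(G)$ is what HSL draw from their $(A_1)$, $(A_2)$ and $(A_4)$, with $\Cb=C_1+C_2$. It
holds for the Tikhonov and Showalter regularizers. Their assumption $(A_3)$ is not used.

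\subsection{Oracle and permutation tests}
The Oracle test at level $\alpha\in(0,1)$ compares $\stat$ with
\[
\gamma=\frac{6\sqrt2\,\Cb\,\Ntl}{\sqrt\alpha}\left(\frac1n+\frac1m\right).
\]
For the permutation test, let $(U_1,\dots,U_{n+m})=(X_1,\dots,X_n,Y_1,\dots,Y_m)$, and let
$\stat^\pi$ be \eqref{eq:stat} computed from $(U_{\pi(i)})_i$ with the same $\Phi$. Draw
independent uniform permutations $\pi^1,\dots,\pi^B$. For $0<a<1$, the threshold is
\[
\qq=\inf\Big\{q:\ \frac1B\sum_{i=1}^B\one\{\stat^{\pi^i}\le q\}\ge1-a\Big\}.
\]
We reject when $\stat$ strictly exceeds the threshold, which protects the level against ties. The
power bounds below hold a fortiori if equality also leads to rejection, as it does in HSL.

\begin{theorem}[Critical regions]\label{thm:level}
Suppose $(A_0)$ and $(G)$ hold, $s,n,m\ge2$, and $P=Q$.

(i) If $\lambda\ge140\kappa/s$, then $\Prob\{\stat>\gamma\}\le\alpha$.

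(ii) For every $\lambda>0$, $\Prob\{\stat>\qq\}\le a+\frac1{B+1}$. In particular, the choice
$a=w\alpha$ with $0<w<1$ gives level $\alpha$ whenever $B+1\ge\frac{1}{(1-w)\alpha}$.
\end{theorem}

The next theorem is the main result.

\begin{theorem}[Separation boundary]\label{thm:main}
Suppose $(A_0)$, $(G)$ and $(B)$ hold. Let $(P,Q)\in\PP$, $0<\delta\le1$ and
$0<\lambda\le d_\theta\Delta^{1/(2\theta)}$ for some $d_\theta>0$. Assume one of the following:
\begin{itemize}
\item[(a)] $s\ge3\left(1+\dfrac{2\kappa}{\lambda}\right)\log\dfrac e\delta$;
\item[(b)] $C:=\sup_i\norm{\phi_i}_\infty<\infty$ and
$s\ge3\big(1+2C^2\Nol\big)\log\dfrac{e(1+4\Nol)}{\delta}$.
\end{itemize}
There is a constant $c$, depending only on $C_4,\Cb,d_1,d_2$ and
$d_\theta(2L^2)^{1/(2\theta)}$, such that
\begin{align}
\Delta\ge c\,\big(\alpha^{-1/2}+\delta^{-1}\big)\frac{\Ntl}{N+M}
&\quad\Longrightarrow\quad\Prob\{\stat>\gamma\}\ge1-2\delta,\label{eq:oracle}\\
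\Delta\ge c\,\frac{\log(e/a)}{\delta}\,\frac{\Ntl}{N+M}
&\quad\Longrightarrow\quad\Prob\{\stat>\qq\}\ge1-2\delta,\label{eq:perm}
\end{align}
for all $\alpha,a\in(0,1)$ and all $B\ge1$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains both parts of Theorems 4.3 and 4.7 of HSL, as we now check.

(i) HSL take $\lambda=d_\theta\Delta^{1/(2\tilde\theta)}\le\norm{\Sigma}$ with
$\tilde\theta\le\theta$. Since $\Delta\le1$, this gives $\lambda\le d_\theta\Delta^{1/(2\theta)}$.
It also gives $\kappa/\lambda\ge1$ and $\Nol\ge\frac12$.

(ii) They assume that $\Nb$ is at least a multiple of $1/\delta$, so that
$\log(e/\delta)\lesssim\log\Nb$. Their third condition on $\Delta$ reads
$\lambda\gtrsim\log\Nb/\Nb$ in general, and $\Nb/\log\Nb\gtrsim\Nol$ for bounded eigenfunctions.
As $s\asymp\Nb$, these imply (a) and (b), respectively.

(iii) Their second condition on $\Delta$ is the one in \eqref{eq:oracle} for the Oracle test. For
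the permutation test it is the one in \eqref{eq:perm} with $a=w\alpha$ and with
$\log(1/\tilde\alpha)$ in place of $\log(e/a)$, where $\tilde\alpha<a$. Their quantile bound (HSL,
Lemma A.15) presupposes $\tilde\alpha\le e^{-1}$, and then $\log(e/a)\le2\log(1/\tilde\alpha)$.

(iv) Their first condition on $\Delta$ and their lower bound on $B$ are not needed. The power
$1-5\delta$ in their Theorem 4.7 becomes $1-2\delta$. Since $c$ does not depend on $(P,Q)$, one may
take the infimum over $\PP$.
\end{remark}

\subsection{Minimax optimality and adaptation}
In this subsection, bounds on $\lambda_i$ and on $C$ are understood to hold uniformly over the
alternatives considered. Put $t=\alpha^{-1/2}+\delta^{-1}$ for the Oracle test and
$t=\delta^{-1}\log(e/a)$ for the permutation test.

\begin{corollary}[Polynomial and exponential decay]\label{cor:rates}
Suppose $(A_0)$, $(G)$ and $(B)$ hold, and let $\lambda\asymp\Delta^{1/(2\theta)}$. Either test has
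power at least $1-2\delta$ on $\PP$ in the following cases.

(i) $\lambda_i\lesssim i^{-\beta}$ with $\beta>1$, and
\[
\Delta\gtrsim\max\left\{\Big(\frac t\Nb\Big)^{\frac{4\theta\beta}{4\theta\beta+1}},\
\Big(\frac{\log(e/\delta)}{\Nb}\Big)^{2\theta}\right\}.
\]
If $C<\infty$ and $\Nb\ge1/\delta$, the second term may be replaced by
$(\log\Nb/\Nb)^{2\theta\beta}$.

(ii) $\lambda_i\lesssim e^{-\tau i}$ with $\tau>0$, and
\[
\Delta\gtrsim\max\left\{\frac{t\sqrt{\log\Nb}}{\Nb},\
\Big(\frac{\log(e/\delta)}{\Nb}\Big)^{2\theta}\right\}.
\]
If $C<\infty$ and $\Nb\ge1/\delta$ is large enough, the second term may be omitted.
\end{corollary}

These are the rates in Corollaries 4.4, 4.5, 4.8 and 4.9 of HSL, except that their
$(\log\Nb/\Nb)^{2\theta}$ has become $(\log(e/\delta)/\Nb)^{2\theta}$. The matching lower bounds
are those of their Corollaries 3.3 and 3.4. We prove them by the method of \citet{Ingster}, as HSL
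do, and claim no novelty for this part.

\begin{theorem}[Minimax separation boundary]\label{thm:lower}
Suppose $(A_0)$ holds and $\alpha+\delta<1$, and fix a probability measure $R$. In each case
below, if $c'>0$ is small enough and $\Nb$ is large enough, then every test of level $\alpha$ has
Type-II error greater than $\delta$ at some $(P,Q)\in\PP$ with $P+Q=2R$.

(i) $\lambda_i\asymp i^{-\beta}$ and $\Delta=c'\Nb^{-\frac{4\theta\beta}{4\theta\beta+1}}$, where
either $\theta\ge\frac12$, or $C<\infty$ and $\theta\ge\frac1{4\beta}$.

(ii) $\lambda_i\asymp e^{-\tau i}$ and $\Delta=c'\sqrt{\log\Nb}/\Nb$.
\end{theorem}

\begin{remark}
(i) It follows that the permutation test is minimax optimal under either decay when
$\theta\ge\frac12$. If $C<\infty$, it is optimal for $\theta>\frac1{4\beta}$ under polynomial decay
and for every $\theta>0$ under exponential decay.

(ii) Adaptation follows by the union argument of HSL. Let
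$\Lambda=\{2^{-j}:0\le j\le\log^2\Nb\}$, $a=w\alpha/|\Lambda|$ and
$B\ge|\Lambda|/((1-w)\alpha)$, and reject if $\stat>\qq$ for some $\lambda\in\Lambda$. The level is
at most $\alpha$ by Theorem~\ref{thm:level}(ii). If $1/\Nb\le\Delta\le1$ and $\Nb$ is large, then
$\Lambda$ contains a point within a factor $2$ of $\Delta^{1/(2\theta)}$. So
Corollary~\ref{cor:rates} applies, with $t\asymp\log\log\Nb$ for fixed $\alpha$, $w$ and $\delta$.
This gives the rates in Theorem 4.11 of HSL.
\end{remark}

\section{Discussion}
The comparison \eqref{eq:twosided} controls all directions of $\h$ at once, and the test needs much
less. Its signal requires an upper bound on $\hat\Sigma$ in one direction. Its noise requires a
lower bound on average over directions. This is why second moments can replace operator
concentration, and why the factor $\log\Nb$ is absent from condition (a).

We have not revisited the suboptimality of the MMD test, which is a separate result of HSL. Nor
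have we optimized constants. This affects one auxiliary statement, the \emph{level} of the Oracle
test when the eigenfunctions are bounded and $\lambda<140\kappa/s$ (the second part of their
Theorem 4.2). There, under (b) with $\delta=\alpha/2$, our bounds \eqref{eq:null} and
\eqref{eq:noise} give level $\alpha$ only after $6\sqrt2$ is replaced by a larger absolute constant
in $\gamma$. Theorem~\ref{thm:main} holds with either constant, and the permutation test is
unaffected.

\section{Proofs}
We begin with notation shared by the first two proofs. Let $r=\lfloor s/2\rfloor\ge s/3$, and for
$i\le r$ put
\[
x_i=\frac{K(\cdot,Z_{2i-1})-K(\cdot,Z_{2i})}{\sqrt2},\qquad y_i=\Sigma_\lambda^{-1/2}x_i .
\]
The $x_i$ are i.i.d., $\norm{x_i}^2\le2\kappa$, $\E[x_i\otimes x_i]=\Sigma$ and
$\E[y_i\otimes y_i]=A$. Note that $I-A=\lambda\Sigma_\lambda^{-1}$, and define
\begin{equation}\label{eq:W}
W_i=y_i\otimes y_i+I-A,\qquad W=\frac1r\sum_{i=1}^rW_i,\qquad
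\hat W=\Sigma_\lambda^{-1/2}(\hat\Sigma+\lambda I)\Sigma_\lambda^{-1/2}.
\end{equation}
Then $\E W_i=I$, and $\hat W$ is the average of $W$ over the $s!$ orderings of $Z_1,\dots,Z_s$.
Moreover $\hat W\succeq W/2$. Indeed, if $\bar f$ is the mean of $f(Z_1),\dots,f(Z_s)$, then
\[
\inner{f}{\hat\Sigma f}=\frac1{s-1}\sum_{i=1}^s\big(f(Z_i)-\bar f\big)^2
\ge\frac1{2r}\sum_{i=1}^r\inner{f}{x_i}^2,
\]
because $s-1\le2r$ and $p^2+q^2\ge(p-q)^2/2$. Assumption $(G)$ therefore gives
\[
C_4\hat W^{-1}\preceq\Sigma_\lambda^{1/2}G\,\Sigma_\lambda^{1/2}\preceq\Cb\,\hat W^{-1}
\preceq2\Cb\,W^{-1}.
\]
Conditionally on $Z=(Z_i)_{i=1}^s$, the map $\Phi$ is fixed and $\Cov_R\Phi=G^{1/2}\Sigma G^{1/2}$.
The two quantities that enter Lemma~\ref{lem:fixed} thus satisfy
\begin{align}
\zeta&:=\norm{\E_P\Phi-\E_Q\Phi}^2=\inner{\mu}{G\mu}
\ge C_4\inner{\Sigma_\lambda^{-1/2}\mu}{\hat W^{-1}\Sigma_\lambda^{-1/2}\mu},\label{eq:zeta}\\
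V&:=\hsn{\Cov_R\Phi}=\hsn{\Sigma^{1/2}G\Sigma^{1/2}}
\le2\Cb\,\hsn{A^{1/2}W^{-1}A^{1/2}}.\label{eq:V}
\end{align}

\subsection{Proof of Theorem~\ref{thm:level}}
\emph{(i)} Condition on $Z$ and center $\Phi$, which does not change $\stat$. The variables
$\inner{\Phi(U_i)}{\Phi(U_j)}$, $i<j$, are then uncorrelated, with mean zero and variance $V^2$.
Expanding \eqref{eq:stat} in these variables gives
\begin{equation}\label{eq:null}
\E[\stat^2\mid Z]=V^2\left(\frac2{n(n-1)}+\frac2{m(m-1)}+\frac4{nm}\right)
\le4V^2\left(\frac1n+\frac1m\right)^2 .
\end{equation}
We have $\inner{y_1}{(I-A)^{-1}y_1}=\norm{x_1}^2/\lambda\le3r/70$. By \eqref{eq:V} and
Lemma~\ref{lem:loo} with $\epsilon=0$ and $h=3/70$, we get $\E V^2\le18\Cb^2\Ntlsq$. Hence
$\E\stat^2\le\alpha\gamma^2$, and Markov's inequality applies.

\emph{(ii)} Reordering the pooled sample by an independent uniform permutation $\pi^0$ preserves
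its law, and $\pi^0,\pi^0\pi^1,\dots,\pi^0\pi^B$ are i.i.d. So
$\stat,\stat^{\pi^1},\dots,\stat^{\pi^B}$ are exchangeable. If $\stat>\qq$, then at most $aB$ of
the other entries of this list are as large as $\stat$. At most $aB+1$ entries can have this
property, as one sees by considering the smallest such entry. The probability of rejection is
therefore at most $(aB+1)/(B+1)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\ell=1+2\kappa/\lambda$ in case (a), and $\ell=1+2C^2\Nol$ in case (b). In both cases
$\norm{y_i}^2\le\ell-1$ almost surely. This is clear in case (a). In case (b), the identity
$\E[x_1\otimes x_1]=\Sigma$ shows that $x_1\perp\ker\Sigma$ almost surely, and so
\[
\norm{y_1}^2=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\,
\frac{(\phi_j(Z_1)-\phi_j(Z_2))^2}{2}\le2C^2\Nol .
\]
Thus $0\preceq W_i\preceq\ell I$. Either hypothesis also gives $\ell\le r$.

\medskip\noindent
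\underline{\emph{Bounding the signal.}} Let $u_i=\inner{u}{\tilde\phi_i}_{\Lp}$ and
$\omega=(\Delta/(2L^2))^{1/(2\theta)}$. By the definition of $\PP$, we have $\sum_iu_i^2\ge\Delta$
and $\sum_{i:\lambda_i<\omega}u_i^2\le\omega^{2\theta}L^2=\Delta/2$. Hence
\[
\eta:=\norm{\Sigma_\lambda^{-1/2}\mu}^2=4\sum_i\frac{\lambda_i}{\lambda_i+\lambda}u_i^2
\ge\frac{2\Delta}{1+\lambda/\omega}\ge\frac{2\Delta}{1+d_\theta(2L^2)^{1/(2\theta)}}.
\]
Let $v=\Sigma_\lambda^{-1/2}\mu/\sqrt\eta$, a nonrandom unit vector. By \eqref{eq:zeta} and the
Cauchy--Schwarz inequality, $\zeta\ge C_4\eta/\inner{v}{\hat Wv}$. The scalars
$\inner{v}{W_iv}/\ell$ are i.i.d., lie in $[0,1]$ and have mean $1/\ell$. Jensen's inequality for
the average over orderings, and the bound $e^z\le1+2z$ on $[0,1]$, give
\[
\E e^{r\inner{v}{\hat Wv}/\ell}\le\E e^{r\inner{v}{Wv}/\ell}\le(1+2/\ell)^r\le e^{2r/\ell}.
\]
So the event $\Omega_1=\{\inner{v}{\hat Wv}\le3\}$ fails with probability at most $e^{-r/\ell}$,
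and
\begin{equation}\label{eq:signal}
\zeta\ge c_0\Delta\ \text{ on }\Omega_1,\qquad\text{where }
c_0=\frac{2C_4}{3\big(1+d_\theta(2L^2)^{1/(2\theta)}\big)}.
\end{equation}

\noindent
\underline{\emph{Bounding the noise.}} Let $\epsilon=0$ in case (a) and $\epsilon=\ell/r$ in case
(b). Then $\inner{y_1}{(I-A+\epsilon I)^{-1}y_1}$ equals $\norm{x_1}^2/\lambda\le r$ in case (a),
and is at most $\norm{y_1}^2/\epsilon\le r$ in case (b). So Lemma~\ref{lem:loo} applies with
$h=1$. On the event $\Omega_2=\{W\succeq\epsilon I/16\}$ we have
$W^{-1}\preceq17(W+\epsilon I)^{-1}$. By \eqref{eq:V},
\begin{equation}\label{eq:noise}
\E[V^2\one_{\Omega_2}]\le\big(170\,\Cb\,\Ntl\big)^2 .
\end{equation}
In case (a), $\Omega_2$ always occurs. In case (b), it fails with probability at most
$4\Nol e^{-r/\ell}$ by Lemma~\ref{lem:floor}.

\medskip\noindent
\underline{\emph{Bounding the power.}} The event $\Omega=\Omega_1\cap\Omega_2$ depends only on $Z$.
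Since $r\ge s/3$, each of (a) and (b) gives $\Prob(\Omega^c)\le\delta$. Apply
Lemma~\ref{lem:fixed} conditionally on $Z$, with Markov's inequality for the threshold. Using
\eqref{eq:signal}, we obtain, with $k=\lfloor m/2\rfloor$,
\[
\Prob\Big(\Omega\cap\Big\{\stat\le\frac{c_0\Delta}2\Big\}\Big)
\le\frac{17\,\E[V\one_\Omega]}{k\,c_0\Delta},\qquad
\Prob\Big(\Omega\cap\Big\{\qq>\frac{c_0\Delta}2\Big\}\Big)
\le\frac{28\,n\log(e/a)\,\E[V\one_\Omega]}{k^2c_0\Delta}.
\]
Here $\E[V\one_\Omega]\le170\Cb\Ntl$ by \eqref{eq:noise}, and $k\asymp m\asymp n\asymp\Nb$ by
$(B)$. Let $c$ be large. Under the condition in \eqref{eq:oracle}, the first probability is at most
$\delta$ and $\gamma\le c_0\Delta/2$. Under the condition in \eqref{eq:perm}, both probabilities
are at most $\delta/2$. In either case the test fails to reject with probability at most
$2\delta$.\qed

\subsection{Proof of Corollary~\ref{cor:rates}}
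We may assume $\Delta\le1$, so that $\lambda\lesssim1$. Condition (a) then follows from
$\Delta\gtrsim(\log(e/\delta)/\Nb)^{2\theta}$. We use
$\Ntlsq\le\Nol\le\sum_i\min(1,\lambda_i/\lambda)$.

In case (i), the sum is $\lesssim\lambda^{-1/\beta}\asymp\Delta^{-1/(2\theta\beta)}$. So the
condition in \eqref{eq:oracle} or \eqref{eq:perm} follows from
$\Delta^{1+1/(4\theta\beta)}\gtrsim t/\Nb$. If $C<\infty$ and $\Nb\ge1/\delta$, then (b) follows
from $\Delta^{1/(2\theta\beta)}\gtrsim\log\Nb/\Nb$.

In case (ii), the sum is $\lesssim\log(e+1/\lambda)\lesssim\log\Nb$, because $\Delta\ge1/\Nb$. So
the condition in \eqref{eq:oracle} or \eqref{eq:perm} follows from
$\Delta\gtrsim t\sqrt{\log\Nb}/\Nb$. If $C<\infty$ and $\Nb\ge1/\delta$, then (b) follows from
$\Nb\gtrsim\log^2\Nb$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
In case (i), let $b=\lceil\Nb^{1/(4\theta\beta+1)}\rceil$, so that
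$\lambda_{b^2}^{2\theta}\asymp b/\Nb$. In case (ii), let
$b=\lfloor\sqrt{\log\Nb/(2\tau(1+2\theta))}\rfloor$, so that $\lambda_{b^2}$ and
$\lambda_{b^2}^{2\theta}$ are at least a multiple of $\Nb^{-1/2}$. In both cases
$z:=\Nb\Delta/b\lesssim c'$, and for small $c'$ and large $\Nb$ the hypotheses give
\begin{equation}\label{eq:feasible}
\Delta\le L^2\lambda_{b^2}^{2\theta}\qquad\text{and}\qquad
4\Delta\min\{\kappa/\lambda_{b^2},\,C^2b\}\le1,
\end{equation}
where $C=\infty$ is allowed. Split $\{1,\dots,b^2\}$ into $b$ blocks of size $b$. Independently,
draw a uniform index $i_j$ from block $j$ and a uniform sign $\epsilon_j$. Put
\[
f=\sqrt{\Delta/b}\,\sum_{j=1}^b\epsilon_j\phi_{i_j},\qquad u=f-\E_Rf .
\]
Then $\norm{u}_{\Lp}^2=\Delta$ and
$\norm{\T^{-\theta}u}^2_{\Lp}\le\Delta\lambda_{b^2}^{-2\theta}$. Also
$\norm{f}_\infty^2\le\kappa\norm{f}^2\le\kappa\Delta/\lambda_{b^2}$ and
$\norm{f}_\infty^2\le C^2b\Delta$. By \eqref{eq:feasible}, $|u|\le1$, and $dP=(1+u)\,dR$,
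$dQ=(1-u)\,dR$ defines a random element of $\PP$.

Let $\mathcal L$ be the likelihood ratio of the resulting mixture with respect to $R^{N+M}$, and
let $u'$ be an independent copy of $u$. Under $R^{N+M}$,
\[
\E\mathcal L^2=\E\big(1+\inner{u}{u'}_{\Lp}\big)^{\Nb}\le\E e^{\Nb\inner{u}{u'}_{\Lp}}
=\Big(1+\frac{\cosh z-1}{b}\Big)^b\le e^{\cosh z-1}.
\]
By the Cauchy--Schwarz inequality, the average power of a test of level $\alpha$ is at most
$\alpha+(\E\mathcal L^2-1)^{1/2}$. This is less than $1-\delta$ when $c'$ is small.\qed

\begin{thebibliography}{99}

\bibitem[Balasubramanian et~al.(2021)]{BLY}
K.~Balasubramanian, T.~Li, and M.~Yuan.
On the optimality of kernel-embedding based goodness-of-fit tests.
\emph{Journal of Machine Learning Research}, 22(1):1--45, 2021.

\bibitem[Domingo-Enrich et~al.(2025)]{DDM}
C.~Domingo-Enrich, R.~Dwivedi, and L.~Mackey.
Cheap permutation testing. arXiv:2502.07672, 2025.

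\bibitem[Gretton et~al.(2012)]{Gretton}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola.
A kernel two-sample test.
\emph{Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem[Gross(2011)]{Gross}
D.~Gross.
Recovering low-rank matrices from few coefficients in any basis.
\emph{IEEE Transactions on Information Theory}, 57(3):1548--1566, 2011.

\bibitem[Hagrass and Sriperumbudur(2026)]{HS}
O.~Hagrass and B.~K. Sriperumbudur.
Regularization vs.\ convolution in kernel-based hypothesis testing. arXiv:2611.06778, 2026.

\bibitem[Hagrass et~al.(2024)]{HSL}
O.~Hagrass, B.~K. Sriperumbudur, and B.~Li.
Spectral regularized kernel two-sample tests.
\emph{The Annals of Statistics}, 52(3):1076--1101, 2024.
Results are numbered as in arXiv:2212.09201.

\bibitem[Harchaoui et~al.(2007)]{Harchaoui}
Z.~Harchaoui, F.~R. Bach, and E.~Moulines.
Testing for homogeneity with kernel Fisher discriminant analysis.
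In \emph{Advances in Neural Information Processing Systems}, volume~20, 2007.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Ingster(1987)]{Ingster}
Y.~I. Ingster.
Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics.
\emph{Theory of Probability \& Its Applications}, 31(2):333--337, 1987.

\bibitem[Kim and Schrab(2023)]{KS}
I.~Kim and A.~Schrab.
Differentially private permutation tests. arXiv:2310.19043, 2023.

\bibitem[Kim et~al.(2022)]{KBW}
I.~Kim, S.~Balakrishnan, and L.~Wasserman.
Minimax optimality of permutation tests.
\emph{The Annals of Statistics}, 50(1):225--251, 2022.

\bibitem[Li and Yuan(2026)]{LY}
T.~Li and M.~Yuan.
Minimax optimality of the moderated MMD and empirical moderated MMD based two-sample test.
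arXiv:2612.09468, 2026.

\bibitem[Mourtada and Rosasco(2022)]{MR}
J.~Mourtada and L.~Rosasco.
An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

\bibitem[Shekhar et~al.(2022)]{SKR}
S.~Shekhar, I.~Kim, and A.~Ramdas.
A permutation-free kernel two-sample test. arXiv:2211.14908, 2022.

\bibitem[Sriperumbudur and Sterge(2022)]{SS}
B.~K. Sriperumbudur and N.~Sterge.
Approximate kernel PCA: Computational versus statistical trade-off.
\emph{The Annals of Statistics}, 50(5):2713--2736, 2022.

\bibitem[Strohmer and Vershynin(2009)]{SV}
T.~Strohmer and R.~Vershynin.
A randomized Kaczmarz algorithm with exponential convergence.
\emph{Journal of Fourier Analysis and Applications}, 15(2):262--278, 2009.

\end{thebibliography}

\appendix
\section{Technical results}
The first lemma concerns an arbitrary fixed feature map. The other two use the notation of
\eqref{eq:W}.

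\begin{lemma}\label{lem:fixed}
Let $\Phi:\X\to\h$ be nonrandom, bounded and measurable. Let $2\le m\le n$,
$k=\lfloor m/2\rfloor$, $\zeta=\norm{\E_P\Phi-\E_Q\Phi}^2>0$ and $V=\hsn{\Cov_R\Phi}$. Then, for
all $B\ge1$ and $0<a<1$,
\[
\Prob\{\stat\le\zeta/2\}\le\frac{17V}{k\zeta}\qquad\text{and}\qquad
\E\big(\qq\big)_+\le\frac{14\,nV}{k^2}\log\frac ea .
\]
\end{lemma}

\begin{proof}
Subtracting a constant from $\Phi$ changes nothing, so assume $\E_R\Phi=0$. For a permutation
$\pi$, define
\[
\Psi_i^\pi=\Phi(U_{\pi(i)})-\Phi(U_{\pi(n+i)})\quad(i\le2k),\qquad
\chi^\pi=\Big\langle\frac1k\sum_{i=1}^k\Psi_i^\pi,\ \frac1k\sum_{j=1}^k\Psi_{k+j}^\pi\Big\rangle .
\]
Let $\sigma$ be uniform on the permutations that preserve $\{1,\dots,n\}$. Each inner product
$\inner{\Psi_i^{\pi\sigma}}{\Psi_{k+j}^{\pi\sigma}}$ averages over $\sigma$ to $\stat^\pi$, so
\begin{equation}\label{eq:average}
\stat^\pi=\E_\sigma\chi^{\pi\sigma}.
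\end{equation}

For each fixed $\sigma$, $\chi^\sigma$ is the inner product of two independent vectors with mean
$\nu=\E_P\Phi-\E_Q\Phi$ and covariance $\Gamma/k$, where
$\Gamma=\Cov_P\Phi+\Cov_Q\Phi\preceq2\Cov_R\Phi$. By \eqref{eq:average} with $\pi$ the identity
and Jensen's inequality, $\E\stat=\zeta$ and
\[
\Var\stat\le\hsn{\Gamma/k+\nu\otimes\nu}^2-\zeta^2
=\frac{\hsn{\Gamma}^2}{k^2}+\frac{2\inner{\nu}{\Gamma\nu}}{k}
\le\frac{4V^2}{k^2}+\frac{4V\zeta}{k}.
\]
With $z=V/(k\zeta)$, Chebyshev's inequality gives
$\Prob\{\stat\le\zeta/2\}\le\min\{1,16z^2+16z\}\le17z$.

For the second bound, fix the data and let $\pi$ be uniform. Swapping $\pi(i)$ and $\pi(n+i)$
preserves the law of $\pi$ and changes the sign of $\Psi_i^\pi$ alone. So $k^2\chi^\pi$ has the law
of $\sum_{i,j\le k}\epsilon_i\epsilon_j'b_{ij}$, where $b_{ij}=\inner{\Psi_i^\pi}{\Psi_{k+j}^\pi}$
and $\epsilon_i,\epsilon_j'$ are independent uniform signs. Each $b_{ij}$ is a signed sum of four
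inner products of distinct sample points, and no pair of points occurs twice. Hence
\[
\sum_{i,j}b_{ij}^2\le4H^2,\qquad\text{where }H^2=\sum_{i\ne j}\inner{\Phi(U_i)}{\Phi(U_j)}^2 .
\]
For an even integer $p$, termwise comparison with Gaussian moments gives Khintchine's inequality
$\norm{\sum_i\epsilon_ic_i}_{L^p}^2\le p\sum_ic_i^2$. Apply it to $\epsilon$ and then to
$\epsilon'$, with $\pi$ fixed and with the triangle inequality in $L^{p/2}$ in between:
\[
\Big\|\sum_{i,j}\epsilon_i\epsilon_j'b_{ij}\Big\|_{L^p}^2
\le p\,\Big\|\sum_i\Big(\sum_j\epsilon_j'b_{ij}\Big)^2\Big\|_{L^{p/2}}
\le p^2\sum_{i,j}b_{ij}^2\le4p^2H^2 .
\]
Since $\pi\sigma$ is uniform, \eqref{eq:average} and Jensen's inequality give
$\E_\pi(\stat^\pi)^p\le(2pH/k^2)^p$. At least $aB$ of the values $\stat^{\pi^i}$ are no smaller
than $\qq$, so $a\,(\qq)_+^p\le B^{-1}\sum_i(\stat^{\pi^i})^p$. Therefore
\[
\E\big[(\qq)_+\mid U_1,\dots,U_{n+m}\big]\le2p\,a^{-1/p}H/k^2 .
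\]
Finally, $nP+mQ\le2nR$ gives
$\E H^2\le4n^2\iint\inner{\Phi(x)}{\Phi(y)}^2\,dR(x)\,dR(y)=4n^2V^2$. Take
$p=2\lceil\log(1/a)\rceil\le2\log(e/a)$. Then $a^{-1/p}\le\sqrt e$, and the claim follows from
$8\sqrt e<14$.
\end{proof}

\begin{lemma}\label{lem:loo}
Let $\epsilon\ge0$ and $D=I-A+\epsilon I$. Suppose that $\inner{y_1}{D^{-1}y_1}\le hr$ almost
surely, and let $c_h=1+(1+h)^2$. Then
\[
\E\,\hsn{A^{1/2}(W+\epsilon I)^{-1}A^{1/2}}^2\le c_h^2\,\Ntlsq .
\]
\end{lemma}

\begin{proof}
Let $y_0$ be a further independent copy of $y_1$, and define
\[
F=(W+\epsilon I)^{-1}=\Big(D+\frac1r\sum_{i=1}^ry_i\otimes y_i\Big)^{-1},\qquad
F_+=\Big(D+\frac1r\sum_{i=0}^ry_i\otimes y_i\Big)^{-1}.
\]
Then $F_+\preceq F\preceq D^{-1}$, so all the moments below are finite. Applying $F_+^{-1}$ to both
sides verifies the identity $Fy_0=(1+\inner{y_0}{Fy_0}/r)F_+y_0$, in which the scalar factor lies
in $[1,1+h]$. Fix $v\in\h$. The vector $y_0$ is independent of $F$, and $F_+$ is symmetric in
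$y_0,\dots,y_r$. Hence
\begin{align*}
\E\inner{Fv}{AFv}=\E\inner{v}{Fy_0}^2
&\le(1+h)^2\,\E\inner{F_+v}{y_0}^2
=(1+h)^2\,\E\,\frac1{r+1}\sum_{i=0}^r\inner{F_+v}{y_i}^2\\
&\le(1+h)^2\,\E\inner{F_+v}{F_+^{-1}F_+v}\le(1+h)^2\,\E\inner{v}{Fv}.
\end{align*}
Also $\inner{Fv}{(I-A)Fv}\le\inner{v}{Fv}$, because $I-A\preceq F^{-1}$. Adding the two bounds
gives
\[
\E\norm{Fv}^2\le c_h\,\E\inner{v}{Fv}\le c_h\norm{v}\big(\E\norm{Fv}^2\big)^{1/2}.
\]
Thus $\E\norm{Fv}^2\le c_h^2\norm{v}^2$. Summing over $v=Ae_j$, where $(e_j)$ is an orthonormal
basis of $\h$, gives $\E\hsn{FA}^2\le c_h^2\Ntlsq$. To finish, note that
$\hsn{A^{1/2}FA^{1/2}}^2=\Tr(FAFA)\le\hsn{FA}^2$.
\end{proof}

\begin{lemma}\label{lem:floor}
Suppose that $W_i\preceq\ell I$ almost surely, where $1\le\ell\le r$. Then
\[
\Prob\Big\{W\succeq\frac{\ell}{16r}I\Big\}\ge1-4\,\Ntlsq\,e^{-r/\ell}.
\]
\end{lemma}

\begin{proof}
Let $S_j=W_j/\ell$, $\Pi_0=I$ and $\Pi_j=(I-S_j)\Pi_{j-1}$. Since $0\preceq S_j\preceq I$, we have
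$\E(I-S_j)^2\preceq\E(I-S_j)=(1-1/\ell)I$. Integrating out the independent factors one at a time
gives $\E\hsn{A\Pi_r}^2\le e^{-r/\ell}\Ntlsq$. By Markov's inequality, $\hsn{A\Pi_r}\le\frac12$ with
at least the stated probability. We show that this event implies the claimed bound on $W$.

Let $f\in\h$ and $f_j=f-\Pi_jf$, so that $f_0=0$ and $f_j=f_{j-1}+S_j(f-f_{j-1})$. Expanding the
square and using $S_j^2\preceq S_j$,
\[
\norm{f_j}^2-\norm{f_{j-1}}^2\le\inner{f+f_{j-1}}{S_j(f-f_{j-1})}\le\inner{f}{S_jf}.
\]
Summing over $j$ gives $\norm{f_r}^2\le(r/\ell)\inner{f}{Wf}$. Also
$\norm{(I-A)f}^2\le\inner{f}{Wf}$, because $(I-A)^2\preceq I-A\preceq W$. Now
$f=(I-A)f+Af_r+A\Pi_rf$, and therefore
\[
\norm{f}\le\big(1+\sqrt{r/\ell}\,\big)\inner{f}{Wf}^{1/2}+\tfrac12\norm{f}.
\]
As $\ell\le r$, it follows that $\norm{f}^2\le16(r/\ell)\inner{f}{Wf}$ for every $f\in\h$.
\end{proof}

\end{document}
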